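# Sharp Sample Exponents for Multi-Agent Reinforcement Learning When the Additive Neural Critic Represents the Optimal $Q$-Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples $N$ cooperating agents, each with $A$ actions, need to find an $\epsilon$-optimal joint policy. We use the critic of Dai, Mo, Yu and Ren: a sum of two-layer networks, each reading the global state and one agent's action. We assume bounded rewards, a simulator that can return to visited states, and a critic of size polynomial in $N$ that represents the optimal $Q$-function exactly. For every discount factor $\gamma$ and small fixed $\epsilon$, we prove that the worst-case number of samples is exponential in $N$. For $\gamma\ne1/A$ we determine its exponent per agent to leading order, letting first $N\to\infty$ and then $\epsilon\to0$. Let $I(x)$ be the relative entropy of Bernoulli$(x)$ from Bernoulli$(1/A)$. If $\gamma<1/A$, the exponent tends to $I\big(\frac{1/A-\gamma}{1-\gamma}\big)$. If $\gamma>1/A$, it equals $\lambda\ln(1/\epsilon)+O(1)$, where $\lambda=\min_{\gamma<x\le1}I(x)/\ln(x/\gamma)$. In the second case, no fixed power of the number of joint actions suffices for all accuracies.

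## I. Introduction

In networked multi-agent reinforcement learning (NMARL), agents with private rewards cooperate to maximize their average return [2]. The number $A^N$ of joint actions is a basic obstacle. A common response is an additive critic, which has one term per agent [3].

Dai, Mo, Yu and Ren [1] combined an additive neural critic with a distributed policy gradient method. Following [4], they stated a global optimality bound whose explicit dependence on $N$ is polynomial. Besides regularity conditions, the bound requires the critic class to contain two functions at every iterate. One is the current $Q$-function, and the other is built from the density ratio between an optimal policy and the current policy. The second requirement is severe: the ratio is additive only where all agents but one already play the optimal policy (Remark 1). Without such a requirement, policy gradient can converge to a suboptimal point even with two agents [5].

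It is therefore natural to ask whether a better algorithm could succeed whenever this critic represents the *optimal* $Q$-function.

Earlier results do not answer this question. Polynomially many samples suffice if additive linear features represent the $Q$-function of every policy [6]. If only the optimal $Q$-function is linear, there are exponential lower bounds [7]–[9]. The bounds in [7], [8] use a large unstructured action set and do not exceed its cardinality. Spreading such an action over many agents destroys additivity. The bound in [9] uses fewer actions, but it needs a growing undiscounted horizon. None of these works identifies an exact exponent.

**Table I. Comparison with the closest results**

| Reference | Additive | Represented functions | Result |
|---|---|---|---|
| [1] | yes | $Q^\pi$ and a density ratio at each iterate | upper bound |
| [6] | yes | $Q^\pi$ for all $\pi$ | polynomial upper bound |
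| [7]–[9] | no | $Q^*$ | exponential lower bounds |
| This work | yes | $Q^*$ | matching leading exponents for $\gamma\ne1/A$ |

Our contributions concern polynomial-size critics that represent $Q^*$.

(1) For every discount factor and small fixed $\epsilon$, we construct problems on which every algorithm needs exponentially many samples in $N$. This holds with identical rewards, unlimited communication and unlimited computation.

(2) We give an elimination algorithm that uses resets to visited states. For $\gamma\ne1/A$, its exponent matches the lower bound to leading order as $\epsilon\to0$. At $\gamma=1/A$ its exponent stays bounded. The algorithm is centralized and is not computationally efficient.

(3) The formula measures what additivity saves. For $A=2$ and $\gamma=0.9$, the leading exponent is about $99.8\%$ of that of listing all joint-action sequences over the effective horizon.

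Several ingredients come from earlier work. Values that shrink along wrong actions, and the comparison with an uninformative problem, come from [7]. Leakage to a terminal state appears in [8], and polynomial features of a hidden string appear in [9]. The algorithm combines optimistic elimination [10], [11], halving [12], and the decoupling of a sampled hypothesis from the data [13], [14]. The new steps are a degree reduction carried out by the transition kernel (Section IV) and two recursions for additive critics (Section VI).

Sections II and III give the notation and the model. Section IV proves the lower bound. Section V presents the algorithm, and Section VI analyzes it and determines the exponent. Section VII gives numerical values, and Section VIII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

Fix an integer $A\ge2$ and let $\mathcal A=\{1,\dots,A\}^N$. The Euclidean norm is $\|\cdot\|$. Define
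$$I(x)=x\ln(Ax)+(1-x)\ln\frac{A(1-x)}{A-1},\qquad 0\le x\le1,$$
$$x_\gamma=\frac{1/A-\gamma}{1-\gamma},\qquad \lambda(\gamma)=\inf_{\gamma<x\le1}\frac{I(x)}{\ln(x/\gamma)}.$$
The function $I$ is continuous and convex, and it vanishes only at $1/A$.

### B. Agreement of joint actions

Let $\mathrm{ag}(a,a')$ be the fraction of coordinates on which $a,a'\in\mathcal A$ agree.

**Fact 1.** If $a$ is fixed, $a'$ is uniform and $x\in\{0,1/N,\dots,1\}$, then
$$(N+1)^{-1}e^{-NI(x)}\le\mathbb P\big(\mathrm{ag}(a,a')=x\big)\le e^{-NI(x)}.$$

Indeed, this probability is $e^{-NI(x)}$ times the probability that a Binomial$(N,x)$ variable equals its mode $xN$.

## III. NMARL Problem

### A. Description of NMARL problem

States carry labels from a known standard Borel space $\mathcal X$. A problem consists of a Borel state space $\mathcal S\subseteq\mathcal X$, a transition kernel $P$, an initial distribution $\zeta$, and reward functions $r_i$ on $\mathcal S\times\mathcal A$. All four are unknown. The discount factor $\gamma\in(0,1)$ is known, and every agent sees the global state.

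**Assumption 1.** $|r_i|\le1$ for all $i$.

Put $\bar r=N^{-1}\sum_ir_i$ and $r=(1-\gamma)\bar r$. As in [1], values are normalized:
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q^\pi=r+\gamma PV^\pi,\qquad J(\pi)=\mathbb E_\zeta V^\pi .$$
Let $J^*$ be the optimal return. The optimal functions $(Q^*,V^*)$ are the unique bounded solution of $Q=r+\gamma PV$ and $V=\max_aQ$.

### B. Approximate $Q$-function

Given unit feature vectors $\phi_i(s,a_i)\in\mathbb R^d$ for $s\in\mathcal X$, and signs $b_{ij}$, the critic is
$$\widehat Q(s,a;W)=\frac1{mN}\sum_{i=1}^N\sum_{j=1}^mb_{ij}\,\mathrm{ReLU}\big(W_{ij}^\top\phi_i(s,a_i)\big),\qquad\|W_{ij}\|\le B. \tag{1}$$
Its *size* is $\max\{d,m,B\}$. By homogeneity, the scaled and constrained networks of [1] belong to (1) for a suitable $B$. We call a function *additive* if, at each state, it is a sum of functions of single agents' actions.

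**Assumption 2.** $Q^*=\widehat Q(\cdot;W^*)$ on $\mathcal S\times\mathcal A$ for some admissible $W^*$.

**Remark 1.** Let $\pi$ be a product policy with full support, let $\pi^*$ be an optimal product policy, and put $\rho_i=\pi_i^*/\pi_i$. The proof in [1] approximates a function $u_\theta$ by additive networks. Additivity of $u_\theta$ requires $\prod_k\rho_k$ to be additive at almost every state visited by $\pi^*$. For $i\ne j$, the function $(\rho_i-1)(\rho_j-1)$ is orthogonal under $\pi$ to all additive functions. Its inner product with $\prod_k\rho_k$ is $\mathrm{Var}(\rho_i)\mathrm{Var}(\rho_j)$. Hence at most one agent differs from $\pi^*$ at such a state.

Assumption 2 replaces both membership hypotheses of [1]. We do not impose the regularity conditions (Assumptions 3–5) of [1], and we do not claim that our hard problems satisfy them.

### C. Sample exponent

We use local simulator access, as in [6], [11]. One *sample* is either a draw from $\zeta$ or a query of a previously seen state with any joint action. A query returns all rewards and a next state. This covers methods that learn from trajectories over any communication network.

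Let $n(N,M,\gamma,\epsilon)$ be the least $n$ with the following property. For each critic of size at most $M$, some algorithm uses at most $n$ samples and, on every problem satisfying Assumptions 1–2, returns a stationary policy with $J(\pi)\ge J^*-\epsilon$ with probability at least $2/3$.

**Definition 1.** The *sample exponent* is
$$\Lambda(\gamma,\epsilon)=\sup_{C>0}\ \limsup_{N\to\infty}\frac1N\ln n(N,N^C,\gamma,\epsilon).$$

## IV. Lower Bound on the Number of Samples

In our construction, each joint action multiplies the optimal value by an affine function of its agreement with a hidden action. This keeps $Q^*$ additive. However, its degree in the hidden variables grows at each step, and the required feature dimension grows with it. We therefore reset the degree periodically.

### A. Preliminary result

The next identity writes a long product as a positive mixture of simple functions. The total weight is subexponential in the length $n$ when $R=o(n)$.

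**Lemma 1.** Let $n\ge1$, $R>0$, $\Xi=\{-1,0,1\}^n$ and $C_0=7n^2e^{2\sqrt{nR}}$. There are nonnegative measures $\mu_1$ on $\Xi$ and $\mu_2$ on $\Xi\times[-1,1]$, of combined mass at most $C_0$, and a number $c_0$ with $|c_0|\le2C_0$, such that
$$\prod_{j=1}^n(1+y_j)=c_0+\int\Big(1-\frac{(\xi^\top y)^2}{R^2}\Big)d\mu_1(\xi)+\int\Big(1+\max\Big\{\frac{\xi^\top y}R,\tau\Big\}\Big)d\mu_2(\xi,\tau)$$
whenever $\sum_j|y_j|\le R$.

### B. Hard problems

**Parameters.** Fix $0<\epsilon<(1-\gamma)/16$, $\delta\in(0,1]$, and $x_0\in[0,1/A)$ with $x_0>x_\gamma$. Put
$$g(x)=\frac{x-x_0}{1-x_0},\qquad \rho=\frac{g(1/A)}\gamma,\qquad c=\frac1{1/A-x_0},\qquad\alpha=4\epsilon .$$
Then $0<\rho<1$, $c\ge2$, $g(1)=1$, and $|g|\le1$ on $[0,1]$. Let $I_0=I(x_0)$ if $x_0>0$, and $I_0=\infty$ if $x_0=0$. Define
$$\lambda_g=\inf_{x\le1:\ g(x)>\gamma}\frac{I(x)}{\ln(g(x)/\gamma)},\qquad \Lambda_0=\min\Big\{I_0,\ \lambda_g\ln\frac{1-\gamma}{16\epsilon}\Big\}. \tag{2}$$
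Since $g(1/A)<\gamma$, both numbers are positive.

Apply Lemma 1 with $n=L+2$ and $R=2+cL^{2/3}$. Then $\ln C_0=O(L^{5/6})$, so we can fix an integer $L\ge2$, independent of $N$, with
$$\rho^LC_0\le\gamma\delta,\qquad 2L^{1/3}\ge\Lambda_0. \tag{3}$$

**Secret.** The secret is $w=(w_1,\dots,w_L)\in\mathcal A^L$. In $\mathbb R^{1+LNA}$, with standard basis $e_0,e_{t,i,k}$, put
$$\mathbf w=e_0+\frac1{\sqrt N}\sum_{t,i}e_{t,i,w_{t,i}},\qquad u_{t,a}=c\Big(\frac1{\sqrt N}\sum_ie_{t,i,a_i}-\frac{e_0}A\Big).$$
Write $u[w]=u^\top\mathbf w$. Then $\|u_{t,a}\|\le2c$, and
$$u_{t,a}[w]=c\big(\mathrm{ag}(a,w_t)-1/A\big),\qquad g(\mathrm{ag}(a,w_t))/\gamma=\rho\,(1+u_{t,a}[w]). \tag{4}$$

**States.** Let $u,u'$ range over the ball of radius $2cL$. The space $\mathcal X$ consists of:

- a terminal label $\bot$;
- *gates* $[u,u']$;
- *chains* $(u,u';a^1,\dots,a^t)$ of length $0\le t<L$, with $a^j\in\mathcal A$.

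A chain of length zero is a *root*, written $(u,u')$. The initial state is the root $(0,0)$. We write $s\oplus a$ for the chain $s$ with $a$ appended.

With $x_j=\mathrm{ag}(a^j,w_j)$ for $j\ge1$, define $v_w(\bot)=0$ and
$$v_w([u,u'])=\gamma\alpha\big(1+\max\{u[w],u'[w]\}\big),$$
$$v_w(u,u';a^1,\dots,a^t)=\alpha(1+u[w])(1+u'[w])\prod_{j=1}^t\frac{g(x_j)}\gamma .$$
We use the last formula for $t=L$ too.

The state space $\mathcal S_w$ consists of $\bot$ and all labels with $|u[w]|\le1$, $|u'[w]|\le1$ and $0\le v_w\le1-\gamma$. For roots and gates, the last condition follows from the first two, since $4\alpha<1-\gamma$.

**Reference dynamics.** The following rules are defined on all of $\mathcal X$ and do not involve $w$.

1. The label $\bot$ is absorbing, with $r=0$.
2. A gate $[u,u']$ has $r=0$. It moves to the root $(u,0)$ with probability equal to the fraction of agents playing action 1, and to $(u',0)$ otherwise.
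3. A chain $s$ of length less than $L-1$ has $r=0$ and moves to $s\oplus a$.
4. At a chain of length $L-1$, put $a^L=a$ and
$$z_\xi=\frac1R\Big(\xi_1u+\xi_2u'+\sum_{j=1}^L\xi_{j+2}u_{j,a^j}\Big).$$
The reward is $r=\gamma\alpha\rho^Lc_0$. The next label is the root $(z_\xi,-z_\xi)$ with weight $\rho^Ld\mu_1$, the gate $[z_\xi,\tau e_0]$ with weight $\gamma^{-1}\rho^Ld\mu_2$, and $\bot$ with the remaining probability.

Rule 4 is well defined. We have $\|z_\xi\|\le6cL/R\le2cL$, and by (3) the weights sum to at most $\delta$. Also $|r|\le2\alpha\delta\le(1-\gamma)\delta/2$.

**The problem $\mathcal M_w$.** Let $s\in\mathcal S_w$ be a chain of length $t$. Call $(s,a)$ *exceptional* if either

- $t<L-1$ and $s\oplus a\notin\mathcal S_w$, or
- $t=L-1$ and $\sum_{j=1}^L|x_j-1/A|>L^{2/3}$, where $a^L=a$.

The problem $\mathcal M_w$ follows the reference dynamics on $\mathcal S_w$, except that an exceptional pair pays $r=\gamma v_w(s\oplus a)$ and moves to $\bot$. Every agent receives $r_i=r/(1-\gamma)$.

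**Lemma 2.** There is a critic, independent of $w$, with $m=2$, $d=O(N^{L+1})$ and $B$ independent of $N$, for which every $\mathcal M_w$ satisfies Assumptions 1–2. Moreover $V^*=v_w$, and at a chain of length $t$,
$$Q^*(s,a)=v_w(s)\,g(\mathrm{ag}(a,w_{t+1})). \tag{5}$$

**Lemma 3.** Fix $(s,a)\in\mathcal X\times\mathcal A$ and draw $w$ uniformly. The probability that $s\in\mathcal S_w$ and $(s,a)$ is exceptional is at most $p_N=3(N+1)^Le^{-N\Lambda_0}$.

### C. Lower bound for all algorithms

**Theorem 1.** Fix $\gamma\in(0,1)$, $0<\epsilon<(1-\gamma)/16$, and $x_0\in[0,1/A)$ with $x_0>x_\gamma$. Let $\Lambda_0$ and $L$ be as in (2)–(3), and let $N\ge9$. An algorithm that returns an $\epsilon$-optimal policy with probability at least $2/3$ on every $\mathcal M_w$ needs more than
$$\tfrac19(N+1)^{-L}e^{N\Lambda_0}$$
samples. In particular, $\Lambda(\gamma,\epsilon)\ge\Lambda_0>0$.

*Proof.* Suppose that the algorithm uses at most $n\le1/(3p_N)$ samples. Run it on the reference dynamics, and force an arbitrary output if it fails to return one within this budget. Its queries and its output $\pi$ are independent of a uniformly drawn $w$.

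Couple this run with the run on $\mathcal M_w$ so that they agree until the first exceptional query. By Lemma 3, they differ with probability at most $np_N\le1/3$.

Let $s_0$ be the initial state and put $X=N^{-1}\sum_i\pi(a_i=w_{1,i}\mid s_0)$. By Lemma 2, $J^*=\alpha$ and
$$J(\pi)\le\mathbb E_{a\sim\pi(\cdot|s_0)}Q^*(s_0,a)=\alpha g(X)\le\alpha X .$$
Thus $\pi$ is $\epsilon$-optimal only if $X\ge3/4$. Given $\pi$, the variable $X$ is an average of $N$ independent $[0,1]$ variables with mean $1/A\le1/2$. Hoeffding's inequality gives $\mathbb P(X\ge3/4)\le e^{-N/8}<1/3$.

The success probability, averaged over $w$, is therefore less than $2/3$. ∎

The proof of Lemma 2 shows that $Q^*$ is linear in the features. Hence Theorem 1 also holds for additive linear critics.

**Remark 2.** Policy evaluation is easy on these problems. Let $\pi$ be independent of $w$, and let $\sigma_\pi$ be its discounted state-action visitation measure. The same coupling gives $\mathbb E|\bar r_t|\le\delta/2+p_N$ at every time $t$. Since $|Q^\pi|\le1$,
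$$\mathbb E_w\mathbb E_{\sigma_\pi}\big[(Q^\pi)^2\big]\le(1-\gamma)^2\sum_{t,j\ge0}\gamma^{t+j}\,\mathbb E|\bar r_{t+j}|\le\delta/2+p_N .$$
Until the first exceptional query, the iterates of any algorithm coincide with such policies. The zero critic evaluates these policies with arbitrarily small mean-square error when $\delta$ is small and $N$ is large. This is an approximate form of the first membership hypothesis of [1].

## V. Averaged-Critic Elimination Algorithm

### A. Candidates and rollouts

Fix a tolerance $\delta\in(0,1]$. Restrict each $W_{ij}$ to a $\delta/4$-net of its ball, and normalize:
$$f(s,a)=\frac{\widehat Q(s,a;W)}{\max\{1,\max_{a'}|\widehat Q(s,a';W)|\}} .$$
This gives a finite class $\mathcal H$ of additive functions bounded by 1, with $\ln|\mathcal H|\le dmN\ln(1+8B/\delta)$. For $f\in\mathcal H$, define
$$V_f=\max_af(\cdot,a),\qquad J_f=\mathbb E_\zeta V_f,\qquad\mathcal E_f=|f-r-\gamma PV_f|\le2 .$$
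Rounding $W^*$ changes the critic by at most $\delta/4$. On $\mathcal S\times\mathcal A$, normalizing changes it by at most another $\delta/4$. Hence some $f^*\in\mathcal H$ has $\mathcal E_{f^*}\le\delta$ and $J_{f^*}\ge J^*-\delta$.

For a nonempty $\mathcal T\subseteq\mathcal H$, let $\bar Q$ and $\bar V$ be the averages of $f$ and $V_f$ over $\mathcal T$. Let $\pi$ be greedy for $\bar Q$. Since $\bar Q$ is additive, each agent maximizes its own term. For $h\in\mathcal T$, let $a_h(s)$ maximize $h(s,\cdot)-\bar Q(s,\cdot)$. Ties are broken lexicographically.

A *rollout* carries a state $s$ and a *guide* $h$. Initially $s\sim\zeta$, and $h$ is uniform on $\mathcal T$, independently. The rollout then executes a word made of the following letters.

- $\mathsf D$: draw a new uniform guide and keep the state.
- $\mathsf G$: play $\pi(s)$.
- $\mathsf U$: play a uniform joint action.
- $\mathsf X_x$: play a uniform joint action subject to $\mathrm{ag}(a,a_h(s))=x$.

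The level $x$ ranges over a given set $\mathcal L\subseteq\{0,1/N,\dots,1\}$. Let $\Omega$ be the set of nonempty words of length at most $\ell$ that do not end in $\mathsf D$. For $\omega\in\Omega$, let $z_\omega$ be the last state-action pair played.

### B. Algorithm

**Algorithm 1.** The inputs are $\delta$, $\mathcal L$, $\ell$ and $\kappa\ge1$. Set
$$K=\big\lceil48\kappa\delta^{-2}(1+\ln|\mathcal H|)\big\rceil,\qquad n_0=\big\lceil2\delta^{-2}\ln\big(12(|\mathcal H|+K|\Omega|)\big)\big\rceil .$$

1. Draw $n_0$ initial states and compute the empirical estimates $\widehat J_f$ for all $f\in\mathcal H$.
2. For $k=1,\dots,K$:
   - Let $\mathcal T_k$ consist of the surviving candidates with the largest $\lfloor\widehat J_f/\delta\rfloor$. Let $\pi_k$ be greedy for their average.
   - For each $\omega\in\Omega$, run one rollout for $\mathcal T_k$ and query $z_\omega$ another $n_0$ times.
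   - Remove each $f$ whose empirical value of $\mathcal E_f(z_\omega)$ exceeds $2\delta$ for some $\omega$.
3. Return $\pi_k$ for a uniformly chosen $k$.

If no candidate survives, all later $\pi_k$ are arbitrary. The number of samples is at most
$$n_0+K|\Omega|(1+\ell+n_0). \tag{6}$$

## VI. Global Convergence and Sample Exponent

### A. Preliminary results

Call $\mathcal T$ *consistent* if $\mathbb P(\mathcal E_f(z_\omega)>3\delta)\le\delta/\kappa$ for all $\omega\in\Omega$, where $f$ is uniform on $\mathcal T$ and independent of the rollout.

**Lemma 4.** Suppose Assumptions 1–2 hold. With probability at least $2/3$, the set $\mathcal T_k$ of the returned round is nonempty and consistent, and $J_f\ge J^*-4\delta$ for all $f\in\mathcal T_k$.

Fix such a set. For any word $\omega$, let $(s,h)$ be the state and guide at its end, and define
$$\Delta(\omega)=\mathbb E[V_h(s)-V^\pi(s)],\qquad F_x(\omega)=\mathbb E[h(s,a)-\bar Q(s,a)] .$$
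Here each $a_i$ equals the $i$-th coordinate of $a_h(s)$ with probability $x\in[0,1]$, and is otherwise uniform over the remaining actions. By additivity only these marginals matter, and they are the marginals of $\mathsf X_x$. Both $\Delta$ and $F_x$ lie in $[-2,2]$.

Call a word *fresh* if it is empty or ends in $\mathsf D$. After a fresh word, the guide is independent of the state. Level $1/A$ gives uniform marginals. Consequently,
$$F_x=xF_1+(1-x)F_0,\qquad F_{1/A}(\omega)=0\ \text{ for fresh }\omega. \tag{7}$$

The *cost* of a word is the product of $(N+1)e^{NI(x)}$ over those of its letters $\mathsf X_x$ that have no later $\mathsf D$. Put $\eta=10\delta/(1-\gamma)$, and let $\ell_0$ be the least nonnegative integer with $2\gamma^{\ell_0}\le5\delta$.

**Lemma 5.** Let $\mathcal T$ be consistent and let $|\omega|\le\ell-\ell_0-1$. Then
$$\Delta(\omega)\le F_1(\omega)+\gamma\Delta(\omega\mathsf{GD})+\eta. \tag{8}$$
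If $x\in\mathcal L$ and $\omega\mathsf X_x$ has cost at most $\kappa$, then also
$$-\gamma\Delta(\omega\mathsf X_x\mathsf D)-\eta\ \le\ F_x(\omega)\ \le\ \gamma F_1(\omega\mathsf X_x)+\eta. \tag{9}$$

The left inequality in (9) reflects that a consistent candidate cannot lie much below the value of an actual policy. Additivity turns this lower bound into an upper bound on the candidate's optimism.

### B. Global convergence of Algorithm 1

**Theorem 2.** Under Assumptions 1–2 and local simulator access, Algorithm 1 gives the following bounds for $0<\epsilon\le1/2$.

(i) Let $\gamma<1/A$ and $\vartheta>0$. There is $C=C(A,\gamma,\vartheta)$ such that, for all $N,M\ge1$,
$$n(N,M,\gamma,\epsilon)\le(NM/\epsilon)^C\,e^{N(I(x_\gamma)+\vartheta)} .$$

(ii) Let $\gamma\in(0,1)$, let $y_1,\dots,y_T\in(\gamma,1]$, and put $\Pi_t=\prod_{j\le t}(\gamma/y_j)$. If
$$\sum_{t=1}^T\Pi_t(1-y_t)\le\frac{1-\gamma}2,\qquad\Pi_T\le\frac{(1-\gamma)\epsilon}8, \tag{10}$$
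then $\Lambda(\gamma,\epsilon)\le I(0)+\sum_{t=1}^TI(y_t)$.

*Proof.* Work on the event of Lemma 4, where $J^*-J(\pi)\le4\delta+\Delta(\emptyset)$. Take $\ell=q(T+1)+\ell_0$, with $q$ chosen below and with $T=1$ in part (i).

For each fresh $\omega$ of length at most $(q-1)(T+1)$, we will prove a bound
$$\Delta(\omega)\le\sum_j\beta_j\Delta(\omega^{(j)})+\varepsilon_1,\qquad \beta_j\ge0,\qquad\sum_j\beta_j\le\theta<1. \tag{11}$$
Here $\varepsilon_1\ge0$, and each $\omega^{(j)}$ is fresh and at most $T+1$ letters longer than $\omega$. Applying (11) $q$ times gives
$$J^*-J(\pi)\le4\delta+2\theta^q+\frac{\varepsilon_1}{1-\theta}. \tag{12}$$

*Part (i).* Choose $y\in(0,x_\gamma)$ with $I(y)<I(x_\gamma)+\vartheta$. Put
$$x=\lfloor yN\rfloor/N,\qquad\mathcal L=\{x\},\qquad\kappa=(N+1)e^{NI(x)} .$$
For fresh $\omega$, (7) gives $F_1(\omega)=-\nu F_x(\omega)$, where $\nu=(1-1/A)/(1/A-x)$. By (8) and the left inequality in (9),
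$$\Delta(\omega)\le\gamma\Delta(\omega\mathsf{GD})+\gamma\nu\,\Delta(\omega\mathsf X_x\mathsf D)+(1+\nu)\eta .$$
Since $x\le y<x_\gamma$,
$$\gamma(1+\nu)=\gamma\frac{1-x}{1/A-x}\le\theta:=\gamma\frac{1-y}{1/A-y}<1 .$$
Thus (11) holds with $\varepsilon_1=\eta/\gamma$.

Take $\delta$ to be a small constant multiple of $\epsilon$, and $q=O(\ln(1/\epsilon))$. Then (12) is at most $\epsilon$. There are four letters and $\ell=O(\ln(1/\epsilon))$, so $|\Omega|$ is polynomial in $1/\epsilon$. Finally, $I(x)\to I(y)$ as $N\to\infty$, so $NI(x)\le N(I(x_\gamma)+\vartheta)+O(1)$. The claim follows from (6).

*Part (ii).* Round each $y_t$ up to a multiple of $1/N$. This preserves (10) and changes $\sum_tI(y_t)$ by $o(1)$ as $N\to\infty$. Put
$$\mathcal L=\{0,y_1,\dots,y_T\},\qquad\kappa=(N+1)^{T+1}\exp\Big(NI(0)+N\sum_tI(y_t)\Big).$$
For fresh $\omega$, let $\omega_t=\omega\mathsf X_{y_1}\cdots\mathsf X_{y_t}$. The words $\omega_t$ and $\omega_{t-1}\mathsf X_0$ have cost at most $\kappa$. By (7) and both inequalities in (9),
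$$\begin{aligned}F_1(\omega_{t-1})&=\frac{F_{y_t}(\omega_{t-1})-(1-y_t)F_0(\omega_{t-1})}{y_t}\\&\le\frac\gamma{y_t}F_1(\omega_t)+\frac\gamma{y_t}(1-y_t)\,\Delta(\omega_{t-1}\mathsf X_0\mathsf D)+\frac{2\eta}\gamma .\end{aligned}$$
Unrolling this inequality and using (8),
$$\Delta(\omega)\le\gamma\Delta(\omega\mathsf{GD})+\sum_{t=1}^T\Pi_t(1-y_t)\Delta(\omega_{t-1}\mathsf X_0\mathsf D)+2\Pi_T+\frac{3T\eta}\gamma .$$
By (10), this is (11) with $\theta=(1+\gamma)/2$, and $2\Pi_T$ contributes at most $\epsilon/2$ to (12).

Choose $\delta$ and $q$, independently of $N$, so that the other terms of (12) total at most $\epsilon/2$. Then $|\Omega|$ is bounded independently of $N$. For a critic of polynomial size, (6) is at most $\kappa$ times a polynomial in $N$. ∎

### C. The sample exponent

**Theorem 3.** Fix $A\ge2$ and $\gamma\in(0,1)$. The exponent of Definition 1, for polynomial-size critics under Assumptions 1–2 and local simulator access, satisfies the following.

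(i) If $\gamma<1/A$, then $\lim_{\epsilon\to0}\Lambda(\gamma,\epsilon)=I(x_\gamma)>0$.

(ii) If $\gamma=1/A$, then $\ln\frac A{A-1}\le\lim_{\epsilon\to0}\Lambda(\gamma,\epsilon)<\infty$.

(iii) If $\gamma>1/A$, then $\lambda(\gamma)>0$ and, as $\epsilon\to0$,
$$\Lambda(\gamma,\epsilon)=\lambda(\gamma)\ln(1/\epsilon)+O_{A,\gamma}(1).$$

*Proof.* The limits exist because $\Lambda$ is monotone in $\epsilon$.

*Lower bounds.* Let $\gamma\le1/A$ and $x_0\in(x_\gamma,1/A)$. For small $\epsilon$, (2) gives $\Lambda_0=I(x_0)$. Apply Theorem 1 and let $x_0\downarrow x_\gamma$. This proves the lower bounds in (i) and (ii). For $\gamma>1/A$, take $x_0=0$. Then $\lambda_g=\lambda(\gamma)$, and Theorem 1 gives
$$\Lambda(\gamma,\epsilon)\ge\lambda(\gamma)\ln\frac{1-\gamma}{16\epsilon}.$$

*Upper bounds.* Part (i) follows from Theorem 2(i). For the other parts, use Theorem 2(ii) with a sequence that starts with $t_0$ ones.

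In (iii), the ratio defining $\lambda(\gamma)$ tends to infinity as $x\downarrow\gamma$, so it has a minimizer $x^*\in(\gamma,1]$. After the ones, repeat $x^*$ exactly
$$\Big\lceil\ln\tfrac8{(1-\gamma)\epsilon}\Big/\ln\tfrac{x^*}\gamma\Big\rceil$$
times. The second condition in (10) holds. The sum in the first is at most $\gamma^{t_0}\sum_{j\ge1}(\gamma/x^*)^j$, so a suitable $t_0$ depends only on $A$ and $\gamma$. Finally,
$$\sum_tI(y_t)\le(t_0+1)\ln A+\lambda(\gamma)\ln\frac8{(1-\gamma)\epsilon}.$$

In (ii), take $y_{t_0+j}=\gamma(j+3)/(j+1)\le1$ for $j\ge1$. Then
$$\Pi_{t_0+j}=\frac{6\gamma^{t_0}}{(j+2)(j+3)},\qquad I(y_{t_0+j})\le\frac{(y_{t_0+j}-\gamma)^2}{\gamma(1-\gamma)}\le\frac4{(j+1)^2},$$
where relative entropy is bounded by the $\chi^2$ divergence. Choose $t_0$ with $2\gamma^{t_0}\le(1-\gamma)/2$. Then (10) holds for large $T$, and $\sum_tI(y_t)\le t_0\ln A+4$ for every $T$. ∎

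Below $1/A$, the exponential cost in $N$ is paid once, and further accuracy costs only a polynomial in $1/\epsilon$. Above $1/A$, the number of agents multiplies the power of $1/\epsilon$.

## VII. Numerical Values

Over the effective horizon $\ln(1/\epsilon)/\ln(1/\gamma)$, there are $(1/\epsilon)^{N\lambda_\infty}$ joint-action sequences, where $\lambda_\infty=\ln A/\ln(1/\gamma)$. This is the choice $x=1$ in the definition of $\lambda(\gamma)$. Table II evaluates the two formulas numerically.

**Table II. Leading exponents for $A=2$**

| $\gamma$ | $\lambda(\gamma)$ | $\lambda_\infty$ | Ratio |
|---|---|---|---|
| 0.6 | 0.529 | 1.357 | 0.390 |
| 0.75 | 2.018 | 2.409 | 0.838 |
| 0.9 | 6.566 | 6.579 | 0.998 |

The last row uses the discount factor of the experiments in [1]. For $\gamma=0.25$ and $\gamma=0.4$, the limits $I(x_\gamma)$ are about $0.057$ and $0.243$. All these values describe the worst case as $N\to\infty$. The hard problems have a large constant $L$, so the values make no prediction for small teams.

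## VIII. Conclusions

The membership hypotheses of [1] cannot be replaced by exact representation of $Q^*$ alone while keeping polynomial dependence on the number of agents. This holds for every algorithm with local simulator access and every fixed discount factor. For $\gamma\ne1/A$, we determined the leading sample exponent as $\epsilon\to0$.

Two questions remain open: the exact limit at $\gamma=1/A$, and whether the upper bounds can be attained without resets to visited states.

## Appendix

### A. Proof of Lemma 1

Fix $1\le k\le n$ and a sign, and put $H(z)=\pm z^k-\frac{k^2}2(1-z^2)$. On $[-1,1]$ we have $0\le H''\le2k^2$, and $-2k^2\le H'(-1)\le0$. Taylor's formula gives
$$H(z)=H(-1)+H'(-1)(1+z)+\int_{-1}^1\big(\max\{z,\tau\}-\tau\big)H''(\tau)\,d\tau .$$
Hence, for $|z|\le1$,
$$\begin{aligned}\pm z^k=\text{const}&+\tfrac{k^2}2(1-z^2)+|H'(-1)|\big(1+\max\{-z,-1\}\big)\\&+\int_{-1}^1\big(1+\max\{z,\tau\}\big)H''(\tau)\,d\tau .\end{aligned} \tag{13}$$
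The weights are nonnegative and total at most $7n^2$.

For a set $S$ of $k$ indices, let $\xi$ have independent uniform signs on $S$ and zeros elsewhere. The polarization identity states that
$$\prod_{j\in S}y_j=\frac{R^k}{k!}\,\mathbb E\Big[\Big(\prod_{j\in S}\xi_j\Big)\Big(\frac{\xi^\top y}R\Big)^k\Big].$$
It holds because only the terms that use each index once survive the expectation.

Expand $\prod_j(1+y_j)$ and apply (13) with $z=\xi^\top y/R\in[-1,1]$. The term containing $-z$ corresponds to $-\xi$. This gives the stated representation, with mass at most
$$7n^2\sum_k\binom nk\frac{R^k}{k!}\le7n^2\sum_k\frac{(nR)^k}{(k!)^2}\le7n^2e^{2\sqrt{nR}} .$$
Setting $y=0$ gives $1-2C_0\le c_0\le1$. ∎

### B. Proof of Lemma 2

*Closure and rewards.* Rules 1–3 keep nonexceptional pairs in $\mathcal S_w$. At a nonexceptional pair under rule 4, (4) shows that
$$y=\big(u[w],u'[w],u_{1,a^1}[w],\dots,u_{L,a^L}[w]\big)$$
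satisfies $\sum_j|y_j|\le R$. Hence $|z_\xi[w]|\le1$, and all successors lie in $\mathcal S_w$.

An exceptional reward equals $v_w(s)g(\mathrm{ag}(a,w_{t+1}))$, whose absolute value is at most $1-\gamma$. Thus Assumption 1 holds.

*Bellman equation.* Put $q_w=r+\gamma Pv_w$. We claim that $q_w(s,a)=\gamma v_w(s\oplus a)$ at every chain. This is immediate for exceptional pairs and for rule 3. For rule 4, Lemma 1 and (4) give
$$\begin{aligned}q_w(s,a)&=\gamma\alpha\rho^L\Big(c_0+\int(1-z_\xi[w]^2)\,d\mu_1+\int(1+\max\{z_\xi[w],\tau\})\,d\mu_2\Big)\\&=\gamma\alpha\rho^L\prod_j(1+y_j)=\gamma v_w(s\oplus a).\end{aligned}$$
So $q_w$ is the right side of (5). Since $v_w(s)\ge0$ and $\max g=1$, its maximum over $a$ is $v_w(s)$.

At a gate,
$$q_w([u,u'],a)=\frac{\gamma\alpha}N\sum_i\big(1+\mathbf 1\{a_i=1\}u[w]+\mathbf 1\{a_i\ne1\}u'[w]\big), \tag{14}$$
whose maximum is again $v_w$. At $\bot$ both functions vanish. By uniqueness, $(Q^*,V^*)=(q_w,v_w)$.

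*Representation.* At a chain of length $t$,
$$q_w(s,a)=\frac1N\sum_iv_w(s)\,\frac{\mathbf 1\{a_i=w_{t+1,i}\}-x_0}{1-x_0}. \tag{15}$$
Let $\mathbf w^{(i)}\in\mathbb R^{1+LA}$ consist of a 1 followed by the indicator vectors of $w_{1,i},\dots,w_{L,i}$. Put
$$\Theta_i=\mathbf w^{\otimes(L+1)}\otimes\mathbf w^{(i)},\qquad\|\Theta_i\|=(L+1)^{L/2+1}.$$

By (4), $v_w(s)$ is $\alpha\rho^t$ times a product of $t+2\le L+1$ linear forms in $\mathbf w$, each of norm at most $1+2cL$. Pad this product with factors $e_0^\top\mathbf w=1$. The fraction in (15) is a linear form in $\mathbf w^{(i)}$ of norm at most 3. The summands of (14) are handled in the same way. Therefore
$$q_w(s,a)=\frac1N\sum_i\Theta_i^\top\psi_i(s,a_i),\qquad\|\psi_i\|\le C_1:=3(1+2cL)^{L+1},$$
where $\psi_i$ is defined on all of $\mathcal X$, vanishes at $\bot$, and does not depend on $w$.

Take
$$\phi_i=\Big(\psi_i/C_1,\ \sqrt{1-\|\psi_i\|^2/C_1^2}\Big),\qquad b_{i1}=-b_{i2}=1,\qquad W^*_{i1}=-W^*_{i2}=2C_1(\Theta_i,0).$$
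Since $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)=z$, the critic (1) with $m=2$ equals $q_w$. Its parameters are $B=2C_1(L+1)^{L/2+1}$ and $d=(1+LNA)^{L+1}(1+LA)+1$. ∎

### C. Proof of Lemma 3

Only chains matter. Let $s$ have length $t$, and put $a^{t+1}=a$. The variables $x_1,\dots,x_{t+1}$ are independent and obey Fact 1. If $s\in\mathcal S_w$, then $(1+u[w])(1+u'[w])\in[0,4]$. So an exceptional pair requires one of three events.

1. Some $x_j<x_0$. This has probability at most $L(N+1)e^{-NI_0}$.

2. All $g(x_j)\ge0$ and $\prod_j(g(x_j)/\gamma)>(1-\gamma)/(4\alpha)$. By (2),
$$\sum_jI(x_j)\ge\lambda_g\sum_j\ln\frac{g(x_j)}\gamma\ge\Lambda_0 .$$
There are at most $(N+1)^L$ possible vectors $(x_j)$. Hence this event has probability at most $(N+1)^Le^{-N\Lambda_0}$.

3. $t=L-1$ and $\sum_j|x_j-1/A|>L^{2/3}$. For fixed signs, $\sum_j\pm(x_j-1/A)$ is a sum of $LN$ independent centered terms, each with range $1/N$. Hoeffding's inequality and a union bound over the signs give probability at most $2^Le^{-2NL^{1/3}}$.

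By (2) and (3), each bound is at most $p_N/3$. ∎

### D. Proof of Lemma 4

By Hoeffding's inequality, a single estimate has error greater than $\delta$ with conditional probability at most
$$2e^{-n_0\delta^2/2}\le\frac1{6(|\mathcal H|+K|\Omega|)} .$$
So, with probability at least $5/6$, all $\widehat J_f$ and all residual estimates for $f^*$ are accurate to $\delta$. On this event $f^*$ always survives, and every $f\in\mathcal T_k$ satisfies
$$J_f\ge\widehat J_f-\delta\ge\widehat J_{f^*}-2\delta\ge J^*-4\delta .$$

Let $Y_k$ be the fraction of $\mathcal T_k$ removed in round $k$. Conditionally on earlier rounds, let
$$p_k=\max_{\omega\in\Omega}\mathbb P(\mathcal E_f(z_\omega)>3\delta),$$
with $f$ uniform on $\mathcal T_k$ and independent of the rollout. Set $Y_k=p_k=0$ if no candidate is left at the start of the round.

A candidate with residual above $3\delta$ at a tested pair is removed with probability at least $1/2$. Thus $\mathbb EY_k\ge\mathbb Ep_k/2$.

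The quantity $\lfloor\widehat J_f/\delta\rfloor$ takes at most $4/\delta$ values. While one value is the largest, the sets $\mathcal T_k$ are nested, and the removed fractions sum to at most $\sum_{j\le|\mathcal H|}1/j$. Hence
$$\sum_kY_k\le4\delta^{-1}(1+\ln|\mathcal H|).$$
For uniform $k$, this gives
$$\mathbb Ep_k\le\frac{8(1+\ln|\mathcal H|)}{\delta K}\le\frac\delta{6\kappa}.$$
By Markov's inequality, $p_k\le\delta/\kappa$ with probability at least $5/6$. A union bound completes the proof. ∎

### E. Proof of Lemma 5

*Residuals.* Let $\omega'\in\Omega$. For an independent uniform $f$, consistency gives
$$\mathbb E\,\mathcal E_f(z_{\omega'})\le3\delta+2\delta/\kappa\le5\delta .$$

Suppose also that $\omega'$ has cost at most $\kappa$. Form $\omega''$ by replacing with $\mathsf U$ each letter $\mathsf X_x$ that has no later $\mathsf D$. Under $\omega''$, the final guide $h$ is independent of the trajectory. By Fact 1, each replaced action distribution has density at most $(N+1)e^{NI(x)}$ relative to the uniform one. So the joint law of $h$ and the trajectory under $\omega'$ has density at most $\kappa$ relative to their law under $\omega''$. Therefore
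$$\mathbb P(\mathcal E_h(z_{\omega'})>3\delta)\le\delta,\qquad\mathbb E\,\mathcal E_h(z_{\omega'})\le5\delta .$$

We use these bounds together with
$$\big|f-Q^\pi-\gamma P(V_f-V^\pi)\big|=\mathcal E_f . \tag{16}$$

*Proof of (8).* The definitions of $a_h$ and $\pi$ give
$$V_h(s)\le(h-\bar Q)(s,a_h(s))+\bar Q(s,\pi(s)). \tag{17}$$
Subtract $V^\pi(s)=Q^\pi(s,\pi(s))$ and take expectations. Averaging (16) over an independent $f$ at $z_{\omega\mathsf G}$ bounds $\mathbb E[(\bar Q-Q^\pi)(s,\pi(s))]$ by $\gamma\Delta(\omega\mathsf{GD})+5\delta$. This proves (8).

*Proof of (9).* Put $\omega'=\omega\mathsf X_x$. Apply (16) at $z_{\omega'}$ to the guide and to an independent $f$, and subtract:
$$\big|F_x(\omega)-\gamma\Delta(\omega')+\gamma\Delta(\omega'\mathsf D)\big|\le10\delta . \tag{18}$$

Since $\bar Q(s,\pi(s))\le\bar V(s)$, inequality (17) at the end of $\omega'$ gives
$$\Delta(\omega')-\Delta(\omega'\mathsf D)=\mathbb E[V_h-\bar V]\le F_1(\omega').$$
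With (18), this proves the right inequality in (9).

For the left inequality, use $V_h(s)\ge h(s,\pi(s))$. Appending $\mathsf G$ does not change the cost, so (16) gives
$$\Delta(\omega'\mathsf G^j)\ge\gamma\Delta(\omega'\mathsf G^{j+1})-5\delta,\qquad0\le j<\ell_0 .$$
Hence $\Delta(\omega')\ge-2\gamma^{\ell_0}-5\delta/(1-\gamma)\ge-\eta$. Substitute this in (18) and use $10\delta+\gamma\eta=\eta$. ∎
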